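# Broadcasting on trees: two leaves are extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform bit is sent from the root of a tree through independent binary symmetric channels and is then estimated from the values at some of the vertices. Gu, Roozbehani and Polyanskiy asked whether, on a regular tree near the reconstruction threshold, the resulting channel can resemble an erasure channel. We determine exactly how far in that direction any deterministic tree can go, with arbitrary crossover probabilities and an arbitrary observed set. Among all trees with a given probability of error $p$, the mutual information is largest, and the Bhattacharyya parameter is smallest, for a root with two leaves. In particular, the information in nats lies between $\frac12(1-2p)^2$ and $(1-2p)^2$. Both constants are approached at the thresholds of suitable infinite trees. We also prove $1-2p\ge(1+2R)^{-1/2}$, where $R$ is the effective resistance of the tree. This improves the bound $(1+R)^{-1}$ of Evans, Kenyon, Peres and Schulman and is attained for every $R$. The main tool is a Poincaré inequality that is preserved by belief propagation. Szarek's sharp Khinchin inequality is a limiting case.

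## I. Introduction

Fix a finite rooted tree and a crossover probability $\delta_e\in[0,1/2]$ for each edge $e$. The root holds a bit $X_0\sim\mathrm{Ber}(1/2)$. Every other vertex receives its parent's bit through the channel $\mathrm{BSC}_{\delta_e}$ on the edge between them, independently over edges. An observer who knows the tree and the $\delta_e$ sees the bits $X_L$ on a set $L$ of vertices. We call $W:X_0\mapsto X_L$ a *tree channel*.

Let $P_e$ be the error probability of the optimal estimate of $X_0$, and put

$$\Delta=1-2P_e,\qquad I=I(X_0;X_L),\qquad Z=\sum_y\sqrt{W(y|0)W(y|1)} .$$

We also use the $\chi^2$-information $I_{\chi^2}=\chi^2(P_{X_0X_L}\|P_{X_0}\otimes P_{X_L})$. Mutual information and the binary entropy $h_b$ are in bits.

For an infinite, locally finite tree with a common crossover probability $\delta$, we observe the set $L_h$ of vertices at depth $h$. The limits as $h\to\infty$ exist by data processing and are denoted $P_e(\delta)$, $\Delta(\delta)$ and $I(\delta)$. The threshold is $\delta_c=\sup\{\delta\le1/2: I(\delta)>0\}$. It was found for regular trees in [1] and for general trees in [2], and the critical case was settled in [3].

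Gu, Roozbehani and Polyanskiy [4] studied the $d$-ary tree at $\delta=\delta_c-\tau$ for small $\tau$. Their bounds give $I=\Theta(\tau)$, but place $\Delta$ only between the orders $\tau$ and $\sqrt\tau$. The gap comes from comparing $W$ with the two extremal binary-input symmetric (BMS) channels, the BSC and the erasure channel (BEC):

$$1-h_b(P_e)\le I\le 1-2P_e. \tag{1}$$

They conjectured for binary trees that $\sqrt\tau$ is the true order, so that the channel is diffuse rather than erasure-like. For regular trees this is now known. Jain, Koehler, Liu and Mossel [5] proved that the normalized posterior mean is asymptotically Gaussian as $\tau\to0$, and Yu and Polyanskiy [6] obtained the Gaussian limit together with its variance.

These results are asymptotic and concern regular trees. On a general tree there need not be a Gaussian limit. There, the best published lower bound on $\Delta$ that we know is

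$$\Delta\ge I_{\chi^2}\ge\frac1{1+R}, \tag{2}$$

due to Evans, Kenyon, Peres and Schulman [2]. To define $R$, put $\theta_e=1-2\delta_e$ and let $\Theta_v$ be the product of the $\theta_e$ on the path from the root to $v$. Give the edge $e$ between $v$ and its parent the resistance $(1-\theta_e^2)\Theta_v^{-2}$. Then $R$ is the effective resistance between the root and $L$.

This paper makes three contributions.

1. We find the channel that replaces the BEC in (1) for trees. It is $\mathrm{BSC}_p*\mathrm{BSC}_p$, two independent looks at the root.
2. We find the best possible lower bound on $\Delta$ in terms of $R$.
3. We show that the critical exponent of $\Delta$ is half that of $I$ on every tree, and that our constants cannot be improved near criticality.

The precise statements follow.

**Theorem 1.** *Every tree channel with $P_e=p$ satisfies*

$$4p(1-p)\le Z\le\sqrt{4p(1-p)}, \tag{3}$$

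$$1-h_b(p)\le I\le 1+h_b\big(2p(1-p)\big)-2h_b(p), \tag{4}$$

$$\Delta^2\le I_{\chi^2}\le\frac{2\Delta^2}{1+\Delta^2}. \tag{5}$$

*For each $p$, every value in each of these intervals is attained by a root with two leaves. Equality holds on the left of (3), or on the right of (4) or (5), if and only if the channel is equivalent to $\mathrm{BSC}_p*\mathrm{BSC}_p$. Moreover,*

$$\tfrac12\Delta^2\le I\ln2\le\Delta^2. \tag{6}$$

The BSC sides of (3)–(6) are classical and hold for all BMS channels. The other sides are the new ones. For instance, (6) says that on trees Pinsker's inequality can be reversed at the cost of a factor of two.

**Theorem 2.** *Every tree channel with all $\delta_e\in(0,1/2)$ satisfies*

$$\frac1{1+2R}\le\Delta^2\le 1-e^{-2/R}\le\frac4{1+2R}. \tag{7}$$

*The first inequality is attained for every $R\in(0,\infty)$.*

Here the first inequality is the new one. The second follows from known comparisons with percolation.

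**Theorem 3.** *Consider deterministic, infinite, locally finite trees with a common crossover probability $\delta$.*

1. *On every such tree, (6) holds for all $\delta$. Hence $I(\delta_c-\tau)=\Theta(\tau^\gamma)$ if and only if $P_e(\delta_c-\tau)=\frac12-\Theta(\tau^{\gamma/2})$.*
2. *Every pair $\delta_c\in(0,1/2)$, $\gamma>0$ occurs.*
3. *For every $\delta_c\in(0,1/2)$ and $j\in\{1,2\}$ there is a tree (of unbounded degree) with threshold $\delta_c$ on which $I(\delta)\to0$ and $I(\delta)\ln2/\Delta(\delta)^2\to j/2$ as $\delta\uparrow\delta_c$.*

Our method is inspired by Latała and Oleszkiewicz's proof [8] of Szarek's inequality [7]. That proof uses the fact that even functions on the discrete cube have twice the usual spectral gap. The posterior on a tree is a nonlinear function of dependent bits, so their argument does not apply directly. Instead we find a weighted Poincaré inequality for the modulus of the posterior mean that survives each step of belief propagation (BP).

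### A. Channel combining lemma

We recall some standard facts [9, Ch. 4]. All channels below have finite output alphabets. The *reliability* of a BMS channel $X\mapsto Y$ with uniform input is the random variable

$$A=\big|\mathbb P[X=0|Y]-\mathbb P[X=1|Y]\big| .$$

It is independent of $X$, and given $A=a$ the channel is equivalent to $\mathrm{BSC}_{(1-a)/2}$. Two BMS channels are equivalent when their reliabilities have the same law. Writing $\bar a=\sqrt{1-a^2}$, we have

$$\Delta=\mathbb EA,\qquad I_{\chi^2}=\mathbb EA^2,\qquad Z=\mathbb E\bar A,\qquad I\ln2=\mathbb E\,c(A),$$

where

$$c(a)=\Big(1-h_b\big(\tfrac{1-a}2\big)\Big)\ln 2=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)} .$$

Since $c(1)=\ln2<3/4$, the series gives

$$\tfrac12a^2\le c(a)\le\tfrac12a^2+\tfrac14a^4. \tag{8}$$

BP is built from two operations. In the *series* combination $W\circ\mathrm{BSC}_\delta$, the input passes through $\mathrm{BSC}_\delta$ and then through $W$. In the *parallel* combination $W*W'$, it is observed independently through both channels. Bayes' rule gives the following.

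**Lemma 1.** *Let $A$ and $B$ be independent reliabilities of $W$ and $W'$.*

1. *The reliability of $W\circ\mathrm{BSC}_\delta$ has the law of $(1-2\delta)A$.*
2. *Suppose $A,B<1$. Given $A=a$ and $B=b$, the reliability $C$ of $W*W'$ equals $|u_\pm(a,b)|$ with probability $(1\pm ab)/2$, where*

$$u_\pm(a,b)=\frac{a\pm b}{1\pm ab},\qquad \sqrt{1-u_\pm^2}=\frac{\bar a\bar b}{1\pm ab}. \tag{9}$$

*In particular, $C<1$ and*

$$\mathbb EC=\mathbb E\max(A,B),\qquad 1-\mathbb EC^2=\mathbb E\,\frac{(1-A^2)(1-B^2)}{1-A^2B^2}. \tag{10}$$

## II. The Bhattacharyya bound

This section proves the left inequality of (3). We obtain it from a stronger statement that is suited to induction. Put

$$\kappa(a)=\frac{\bar a}{1+\bar a},$$

which decreases from $1/2$ to $0$ on $[0,1]$.

**Definition 1 (Diffuse channels).** A BMS channel with reliability $A$ is *diffuse* if, for every Lipschitz function $f:[0,1]\to\mathbb R$,

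$$\operatorname{Var}f(A)\le\mathbb E\Big[\kappa(A)\,A\int_0^Af'(t)^2\,dt\Big]. \tag{11}$$

Without the factor $\kappa(A)$, this holds for every channel by Cauchy–Schwarz. It is then a variance bound of the type studied by Cacoullos [10]. The content of (11) is therefore in the weight $\kappa$. Every BSC is diffuse, because its reliability is constant.

**Proposition 1.** *If $W$ is diffuse, then so is $W\circ\mathrm{BSC}_\delta$.*

*Proof.* Let $\theta=1-2\delta$. Applying (11) to $t\mapsto f(\theta t)$ gives

$$\operatorname{Var}f(\theta A)\le\mathbb E\Big[\kappa(A)\,\theta A\int_0^{\theta A}f'(t)^2dt\Big].$$

Now use $\kappa(A)\le\kappa(\theta A)$. ∎

For the parallel combination, fix a Lipschitz $f$ and extend it to an even function on $[-1,1]$. Then $\Phi(x)=\int_0^xf'(t)^2dt$ is odd. For $a,b\in[0,1]$ with $ab<1$, and with $u_\pm=u_\pm(a,b)$, define

$$G(a,b)=\sum_\pm\frac{1\pm ab}2f(u_\pm),\qquad V(a,b)=\frac{1-a^2b^2}4\big(f(u_+)-f(u_-)\big)^2 .$$

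These are the mean and the variance of $f(C)$ given $A=a$ and $B=b$. Both are symmetric in $a$ and $b$.

**Lemma 2.** *For all $a,b\in[0,1)$,*

$$V(a,b)+a\int_0^a\big(\partial_sG(s,b)\big)^2ds\le\frac{a\,\bar b^2}2\big(\Phi(u_+)+\Phi(u_-)\big). \tag{12}$$

*Proof.* Both sides vanish when $a=0$, so let $a>0$. Fix $b$. The maps $s\mapsto u_\pm(s,b)$ are smooth, with

$$\partial_su_\pm=\frac{\bar b^2}{(1\pm sb)^2}>0 .$$

Hence the functions $F_\pm(s)=f(u_\pm(s,b))$ are Lipschitz, and the chain rule holds for almost every $s$. Define functions $D,\alpha,\beta$ of $s$ by

$$D=\tfrac12(F_+-F_-),\qquad \alpha\pm\beta=(1\pm sb)F_\pm' .$$

Then

$$\partial_sG=\alpha+bD,\qquad (1-s^2b^2)D'=\beta-sb\alpha,\qquad \frac Vs=\Big(\frac1s-sb^2\Big)D^2 .$$

It follows that

$$
\begin{aligned}
\partial_s\Big(\frac Vs\Big)+(\partial_sG)^2
&=\frac{2D(\beta-sb\alpha)}s-\Big(\frac1{s^2}+b^2\Big)D^2+(\alpha+bD)^2\\
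&=\alpha^2+\beta^2-\Big(\beta-\frac Ds\Big)^2\\
&\le\alpha^2+\beta^2 .
\end{aligned}
$$

The last expression is itself a derivative:

$$\alpha^2+\beta^2=\frac12\sum_\pm(1\pm sb)^2f'(u_\pm)^2(\partial_su_\pm)^2=\frac{\bar b^2}2\,\partial_s\big(\Phi(u_+)+\Phi(u_-)\big).$$

At $s=0$ we have $u_\pm=\pm b$. Since $\Phi$ is odd, $\Phi(u_+)+\Phi(u_-)$ vanishes there. Since $f$ is even, $D(0)=0$, so $D(s)=O(s)$ and $V/s\to0$ as $s\to0$. Integrating over $(0,a)$ and multiplying by $a$ gives (12). ∎

**Proposition 2.** *If $W$ and $W'$ are diffuse and have reliabilities $A,B<1$, then $W*W'$ is diffuse.*

*Proof.* For $a,b\in[0,1)$ let

$$\mathcal E(a,b)=a\int_0^a\big(\partial_sG(s,b)\big)^2ds .$$

By the law of total variance and the Efron–Stein inequality,

$$\operatorname{Var}f(C)\le\mathbb EV(A,B)+\mathbb E\operatorname{Var}\big(G(A,B)\,|\,B\big)+\mathbb E\operatorname{Var}\big(G(A,B)\,|\,A\big).$$

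For $b<1$ the function $G(\cdot,b)$ is Lipschitz on $[0,1]$. We may therefore apply (11) to both conditional variances, which gives

$$\operatorname{Var}f(C)\le\mathbb E\big[V(A,B)+\kappa(A)\mathcal E(A,B)+\kappa(B)\mathcal E(B,A)\big]. \tag{13}$$

Fix $a,b$ and write $\Phi_\pm=\Phi(u_\pm(a,b))$. Exchanging $a$ and $b$ preserves $u_+$ and changes the sign of $u_-$. So Lemma 2 gives two inequalities:

$$V+\mathcal E(a,b)\le\frac{a\bar b^2}2(\Phi_++\Phi_-),\qquad V+\mathcal E(b,a)\le\frac{b\bar a^2}2(\Phi_+-\Phi_-).$$

Average them with the weights

$$\frac{\bar a}{\bar a+\bar b}\ge\kappa(a)\qquad\text{and}\qquad\frac{\bar b}{\bar a+\bar b}\ge\kappa(b).$$

Since $\mathcal E\ge0$, we obtain

$$V+\kappa(a)\mathcal E(a,b)+\kappa(b)\mathcal E(b,a)\le\frac{\bar a\bar b}2\sum_\pm\frac{a\bar b\pm b\bar a}{\bar a+\bar b}\,\Phi_\pm . \tag{14}$$

Next we use the identity

$$\frac{a\bar b\pm b\bar a}{\bar a+\bar b}=\frac{a\pm b}{1\pm ab+\bar a\bar b}.$$

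To check it, write $a=\sin x$ and $\pm b=\sin y$ with $|x|,|y|<\pi/2$. Both sides then equal $\sin\frac{x+y}2\big/\cos\frac{x-y}2$.

By (9), $\kappa(|u_\pm|)=\bar a\bar b/(1\pm ab+\bar a\bar b)$. As $u\Phi(u)$ is even, the right side of (14) equals

$$\sum_\pm\frac{1\pm ab}2\,\kappa(|u_\pm|)\,u_\pm\Phi(u_\pm)=\mathbb E\big[\kappa(C)\,C\,\Phi(C)\,\big|\,A=a,B=b\big].$$

Substituting this into (13) proves (11) for $C$. ∎

**Proposition 3.** *Every tree channel is diffuse.*

*Proof.* Contract the edges with $\delta_e=0$, and call a merged vertex observed if any of its constituents was. This gives an equivalent channel, so we may assume that all $\delta_e>0$.

Let $W_v$ be the channel from $X_v$ to the observed bits in the subtree of $v$. We argue by induction from the leaves. If $v\in L$, the reliability of $W_v$ is the constant $1$. If $v$ is an unobserved leaf, it is the constant $0$. In both cases $W_v$ is diffuse.

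Otherwise $W_v$ is the parallel combination of the channels $W_w\circ\mathrm{BSC}_{\delta_{vw}}$ over the children $w$ of $v$. These are diffuse by Proposition 1, and their reliabilities are less than $1$. Combine them one at a time using Proposition 2. ∎

**Proposition 4.** *A diffuse channel with $P_e=p$ satisfies $Z\ge1-\Delta^2=4p(1-p)$. Equality holds if and only if the channel is equivalent to $\mathrm{BSC}_p*\mathrm{BSC}_p$.*

*Proof.* Let $Q(f)$ be the right side of (11) minus the left side. This is a nonnegative quadratic form. Since $\kappa(a)a^2=\bar a-\bar a^2$, the function $f(t)=t$ gives

$$0\le Q(f)=\mathbb E[\bar A-\bar A^2]-\mathbb EA^2+\Delta^2=Z-1+\Delta^2 .$$

Suppose that equality holds. Then $f$ is orthogonal under $Q$ to every Lipschitz $g$, that is,

$$\mathbb E\big[\kappa(A)A\,(g(A)-g(0))\big]=\mathbb E\big[(A-\Delta)g(A)\big].$$

Let $a>0$ be an atom of $A$. Choose $g$ to equal $1$ at $a$ and to vanish at $0$ and at the other atoms. This gives $\kappa(a)a=a-\Delta$, or $\Delta=a/(1+\bar a)$. The only solution is

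$$a=r:=\frac{2\Delta}{1+\Delta^2}.$$

Since $\mathbb EA=\Delta$, the reliability has the law of

$$A_*=\begin{cases}r&\text{with probability }(1+\Delta^2)/2,\\ 0&\text{otherwise.}\end{cases} \tag{15}$$

This is the reliability of $\mathrm{BSC}_p*\mathrm{BSC}_p$. Conversely, that channel has $Z=4p(1-p)$. ∎

**Remark 1.** Proposition 4 can be written as $P_e\le\frac12(1-\sqrt{1-Z})$. For a star, $P_e$ is the error of the optimal weighted majority vote of independent experts, and $Z=\prod_e2\sqrt{\delta_e(1-\delta_e)}$. Even in this case the bound improves on the estimate $P_e\le Z/2$ discussed in [11].

There is also an operational reading. The error exponent for $n$ independent uses of a BMS channel on the same input is $-\ln Z$. Since $Z(W)\ge Z(\mathrm{BSC}_p)^2$, replacing each tree observation by a hard decision loses at most half of this exponent.

**Remark 2.** Taking $f(t)=t^2$ in (11) and using $\kappa\le1/2$ gives $\mathbb EA^4-(\mathbb EA^2)^2\le\frac23\mathbb EA^4$. Thus

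$$\mathbb EA^4\le3(\mathbb EA^2)^2 . \tag{16}$$

A fourth-moment bound of this kind is used in [3] for spin-glass boundary conditions. Through Hölder's inequality, (16) gives only $I_{\chi^2}\le3\Delta^2$, which is weaker than (5).

## III. Bounds on mutual information

The Bhattacharyya bound implies the corresponding bounds for a whole family of information measures.

**Proposition 5.** *Let $\phi$ be continuous on $[0,1]$ and $C^2$ on $[0,1)$. Suppose that $\rho(a)=(1-a^2)^{3/2}\phi''(a)$ is positive and nonincreasing. Then the reliability $A$ of a diffuse channel satisfies*

$$\phi(\Delta)\le\mathbb E\phi(A)\le\mathbb E\phi(A_*),$$

*with $A_*$ as in (15). Equality holds on the right only if $A$ has the law of $A_*$.*

*Proof.* The left inequality is Jensen's. If $\Delta\in\{0,1\}$, then $A=A_*=\Delta$. So assume $0<\Delta<1$, in which case $0<r<1$.

Let $\psi(a)=1-\bar a$, so that $\psi''(a)=(1-a^2)^{-3/2}$. Proposition 4 says that

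$$\mathbb E\psi(A)\le\Delta^2=\mathbb E\psi(A_*). \tag{17}$$

Put

$$\lambda=\frac{\int_0^rt\,\rho(t)\psi''(t)\,dt}{\int_0^rt\,\psi''(t)\,dt}>0,\qquad g=\phi-\lambda\psi .$$

Let $\ell$ be the tangent line to $g$ at $r$. Since $g''=(\rho-\lambda)\psi''$, the choice of $\lambda$ gives

$$g(0)-\ell(0)=\int_0^rt\,g''(t)\,dt=0 .$$

The number $\lambda$ is an average of the nonincreasing function $\rho$ over $[0,r]$. Hence there is $t_0\in[0,r]$ such that $g$ is convex on $[0,t_0]$ and concave on $[t_0,1]$. Concavity gives $g\le\ell$ on $[t_0,1]$. On $[0,t_0]$ the function $g-\ell$ is convex and is nonpositive at both endpoints. Thus $g\le\ell$ on $[0,1]$, with equality at $0$ and at $r$. Therefore

$$\mathbb E\phi(A)\le\ell(\Delta)+\lambda\,\mathbb E\psi(A)\le\ell(\Delta)+\lambda\,\mathbb E\psi(A_*)=\mathbb E\phi(A_*).$$

Equality forces equality in (17), and Proposition 4 then identifies the law of $A$. ∎

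*Proof of Theorem 1.* Tree channels are diffuse by Proposition 3. The left side of (3) is Proposition 4, and the right side is Jensen's inequality.

Apply Proposition 5 to $\phi=c$, for which $\rho(a)=\bar a$, and to $\phi(a)=a^2$, for which $\rho(a)=2\bar a^3$. The two outputs of $\mathrm{BSC}_p*\mathrm{BSC}_p$ differ with probability $2p(1-p)$, so its mutual information is the right side of (4). Its $\chi^2$-information is $2\Delta^2/(1+\Delta^2)$ by (15). This proves (4), (5) and the equality cases.

In nats, (4) reads

$$c(\Delta)\le I\ln2\le2c(\Delta)-c(\Delta^2).$$

By (8), the left side is at least $\Delta^2/2$. The right side is at most $\Delta^2+\Delta^4/2-\Delta^4/2=\Delta^2$. This proves (6).

It remains to fill the intervals. For $p=0$ they are single points. For $p>0$, take $\mathrm{BSC}_p*\mathrm{BSC}_{p'}$ with $p'\in[p,1/2]$. By (10), its error probability is $p$. As $p'$ varies, each of $Z$, $I$ and $I_{\chi^2}$ moves continuously between the endpoints of its interval. ∎

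**Remark 3.** Take a star with $\theta_i=\epsilon x_i$, where $x_i\ge0$, and let $\epsilon\to0$. Then $A/\epsilon$ is bounded and converges in law to $|\sum_ix_i\xi_i|$, where the $\xi_i$ are independent uniform signs. The upper bound in (5) becomes

$$\sum_ix_i^2\le2\Big(\mathbb E\Big|\sum_ix_i\xi_i\Big|\Big)^2 .$$

This is Szarek's inequality [7].

**Remark 4.** Theorem 1 does not come from any of the channel orders used in [4]. For a star with $n$ leaves and $\delta=1/4$, we have $p=(3/4)^{n/2}e^{o(n)}$. The relative entropy between its two output laws is $\frac n2\ln3$. For $\mathrm{BSC}_p*\mathrm{BSC}_p$ it is only $n\ln\frac43+o(n)$. So for large $n$ the star conveys more information when the input is sufficiently biased. The two-leaf channel therefore fails to dominate it in the more-capable order, and hence also in the less-noisy and degradation orders.

## IV. Bounds via effective resistance

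We combine (5) with a two-sided estimate for $I_{\chi^2}$. The lower estimate is from [2]. The upper one is Marchal's form [13] of Lyons' percolation bound [12], applied to $\chi^2$-information. A short proof is included for completeness.

**Lemma 3.** *For a tree channel with all $\delta_e\in(0,1/2)$,*

$$\frac1{1+R}\le I_{\chi^2}\le1-e^{-2/R}\le\frac2{1+R}.$$

*Proof.* Write $q=I_{\chi^2}$ and $H(R)=(1+R)(1-e^{-2/R})$. With $x=2/R$,

$$H'(R)=1-e^{-x}(1+x+x^2/2)\ge0 .$$

So $H$ increases from $1$ to $2$, which gives the last inequality.

For the first two, follow the induction in Proposition 3. The cases $(R,q)=(0,1)$ and $(R,q)=(\infty,0)$ are immediate.

A series step with correlation $\theta$ multiplies $q$ by $\theta^2$ and divides $1+R$ by $\theta^2$. It preserves $q(1+R)$ and increases $R$. Hence it preserves the inequalities $1\le q(1+R)\le H(R)$.

In a parallel step, $1/R=1/R_1+1/R_2$. The function $(1-x)(1-y)/(1-xy)$ is at least $(1-x)(1-y)$ and is concave in each variable. So (10) gives

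$$(1-q_1)(1-q_2)\le1-q\le\frac{(1-q_1)(1-q_2)}{1-q_1q_2}. \tag{18}$$

The left inequality yields $1-q\ge e^{-2/R}$. The right one yields

$$\frac q{1-q}\ge\frac{q_1}{1-q_1}+\frac{q_2}{1-q_2}\ge\frac1R . \qquad ∎$$

*Proof of Theorem 2.* By Lemma 3 and (5),

$$\frac1{1+R}\le\frac{2\Delta^2}{1+\Delta^2},$$

which rearranges to $\Delta^2\ge1/(1+2R)$. The other inequalities follow from $\Delta^2\le I_{\chi^2}$ and Lemma 3.

A root with two leaves of correlation $\theta$ has $\Delta=\theta$ and $R=(1-\theta^2)/(2\theta^2)$. Thus $1+2R=\Delta^{-2}$, and $R$ takes every positive value as $\theta$ ranges over $(0,1)$. ∎

**Remark 5.** On the infinite $d$-ary tree, with $\theta=1-2\delta$ and $d\theta^2>1$, the limiting resistance is $R=(1-\theta^2)/(d\theta^2-1)$. Throughout the reconstruction phase we therefore have

$$\sqrt{\frac{d\theta^2-1}{1+(d-2)\theta^2}}\le1-2P_e(\delta)\le2\sqrt{\frac{d\theta^2-1}{1+(d-2)\theta^2}} .$$

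For the binary tree the lower bound is simply $\sqrt{2\theta^2-1}$. This is a non-asymptotic form of Conjecture 2 of [4].

## V. Sharpness near criticality

One might hope for better constants in (6) when all edges have the same noise and the tree is close to its threshold. This section shows that there are none.

We use spherically symmetric trees, in which all vertices at the same depth have the same number of children. For any nondecreasing sequence $s_n\ge1$, there is such a tree with $|L_n|=2^{\lfloor\log_2s_n\rfloor}$ for $n\ge1$. With $\theta=1-2\delta$, its limiting resistance is

$$R=(1-\theta^2)\sum_{n\ge1}\frac{\theta^{-2n}}{|L_n|},\qquad\text{where}\quad\frac{s_n}2<|L_n|\le s_n . \tag{19}$$

*Proof of Theorem 3.* Part 1 follows by letting $h\to\infty$ in (6). Theorem 2 and Lemma 3 pass to the limit in the same way. For the other parts, fix $\delta_c$ and put $\theta_c=1-2\delta_c$.

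For part 2, take $s_n=\max_{1\le m\le n}m^{1-\gamma}\theta_c^{-2m}$. For large $n$ the maximum is attained at $m=n$. By (19), $R=\infty$ when $\theta\le\theta_c$. When $\theta=\theta_c+2\tau$ and $\tau\to0$,

$$R=\Theta\Big(\sum_{n\ge1}n^{\gamma-1}(\theta_c/\theta)^{2n}\Big)=\Theta(\tau^{-\gamma}).$$

Now (7) and (6) give $I=\Theta(\tau^\gamma)$.

For part 3, we build a tree in which a single branch carries almost all of the information for each $\delta$ slightly below $\delta_c$.

*Construction.* Choose $1>t_1>t_2>\cdots$ converging to $\theta_c$. Let $S_k$ be the spherically symmetric tree with $s_n=4kn^2t_k^{-2n}$. By (19), its resistance is infinite for $\theta<t_k$. For $\theta\ge t_k$ it is at most $\pi^2/(12k)<1/k$.

Start from an infinite path $v_0,v_1,v_2,\dots$ rooted at $v_0$. At each $v_k$ with $k\ge1$, attach $j$ further paths of length $k^2$, each ending in the root of its own copy of $S_k$. Call this attachment the $k$-th branch. Let $\Delta_k$ and $q_k$ be the limiting values of $\Delta$ and $I_{\chi^2}$ for this branch, rooted at $v_k$.

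*Upper bounds.* Both $\Delta$ and $I_{\chi^2}$ are subadditive under parallel combination, by (10) and (18). A series step multiplies them by $\theta$ and $\theta^2$ respectively. At depth $h$, the observed vertex $v_h$ contributes at most $\theta^h$ to either. Letting $h\to\infty$ and using dominated convergence, we get

$$\Delta\le\sum_{i\ge1}\theta^i\Delta_i,\qquad I_{\chi^2}\le\sum_{i\ge1}\theta^{2i}q_i . \tag{20}$$

If $\theta<t_i$, then $\Delta_i=q_i=0$ by Theorem 2 and Lemma 3. In particular, reconstruction is impossible for $\theta\le\theta_c$.

Now let $\theta\in[t_k,t_{k-1})$ and put $\epsilon=\theta^{k+k^2}$. As $\delta\uparrow\delta_c$ we have $k\to\infty$ and $\epsilon\to0$, and $o(1)$ refers to this limit.

Each path in the $i$-th branch gives a channel with reliability at most $\theta^{i^2}$, once $h\ge i+i^2$. The first formula in (10) then gives $\Delta_i\le\theta^{i^2}$, for $j=2$ as well as for $j=1$. Subadditivity gives $q_i\le j\theta^{2i^2}$. Only the terms $i\ge k$ contribute to (20), and the ratio of consecutive bounds is at most $t_1^{2k}$. Therefore

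$$\Delta\le(1+o(1))\,\epsilon,\qquad I_{\chi^2}\le(j+o(1))\,\epsilon^2 .$$

*Lower bounds.* Discard all observations outside one copy of $S_k$. Theorem 2 applied to that copy gives

$$\Delta\ge\epsilon\,(1+2/k)^{-1/2}.$$

This is positive, so the threshold is $\delta_c$. Next, keep the whole $k$-th branch. The series and parallel rules for resistance give

$$1+R\le\theta^{-2k}\Big(1+\frac{1+1/k}{j}\,\theta^{-2k^2}\Big)=\frac{1+o(1)}{j\epsilon^2}.$$

By Lemma 3, $I_{\chi^2}\ge(j-o(1))\,\epsilon^2$.

*Conclusion.* We have shown that $\Delta=(1+o(1))\epsilon$ and $I_{\chi^2}=(j+o(1))\epsilon^2$. By (8) and (16),

$$0\le I\ln2-\tfrac12I_{\chi^2}\le\tfrac34I_{\chi^2}^2$$

at every depth, and hence in the limit. Thus $I\to0$ and $I\ln2/\Delta^2\to j/2$. ∎

**Remark 6.** For a random tree known to the observer, our bounds hold for each realization. They need not hold after averaging: a Galton–Watson tree with $\delta=0$ gives an erasure channel, with erasure on extinction. We have not determined the best upper bound on $\Delta$ in terms of $R$. We also do not know whether $Z\ge4P_e(1-P_e)$ holds for zero-field ferromagnetic Ising models on graphs with cycles.
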